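# A Short Proof of Finite Convergence for Glover's Pivoting Rules with Lifted Gomory Cuts

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of Dey and Richard's theorem that Glover's primal cutting plane algorithm remains finite when its cuts are strengthened by lifting. We assume a feasible all-integer starting tableau with a special row, and that the rules for the entering column and the source row are followed at every iteration. The proof covers any valid integer increase of the coefficients of the nonentering variables and does not require a bounded feasible region. We also show that the assumption on the source row is needed. If pivots on unit elements bypass that rule, as they do in a literal reading of Dey and Richard's pseudocode, the algorithm can run forever.

*Key words:* Integer Programming, Primal Cutting Plane Algorithm, Lifting, Finite Convergence

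## 1. Introduction

A primal cutting plane algorithm solves an integer program by moving between feasible integer solutions. When a simplex pivot would produce a fractional point, it adds a cut and pivots on the cut instead. Such pivots are often degenerate. Since each cut brings a new variable, one cannot prove termination by showing that no basis repeats.

Algorithms of this kind go back to Ben-Israel and Charnes (1962), and Young (1965) gave the first finite one. Young (1968) and Glover (1968) obtained simpler finite algorithms by restricting the choice of the entering column and of the row that generates the cut. Mathis (1971) showed that the rudimentary algorithm, which lacks these restrictions, can fail to terminate. We refer to Garfinkel and Nemhauser (1972) for a textbook account and to Letchford and Lodi (2002) for later developments. Recent finiteness proofs by He and Lee (2015) and Lee (2026) concern Gomory's fractional method, which does not maintain a feasible integer solution.

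Dey and Richard (2009) strengthen each cut of Glover's algorithm by solving linear programs over all the constraints. Their Proposition 12 states that the resulting *modified Glover's algorithm* (MGA) is finite. (We use the numbering of their preprint.) They extract three conditions from the convergence proof of Garfinkel and Nemhauser, state without a separate proof that these suffice, and verify them for lifted cuts. A complete proof along this route consists of the classical convergence proof, a check that it generalizes, and the three verifications.

In this paper we prove the theorem directly, by showing that *an infinite run would eventually take all its cuts from one row, and no row can supply cuts forever*. The ingredients are classical. The lexicographically increasing column, the invariance behind it, the descent in the source row and the use of bounded denominators come from Young (1968) and Glover (1968). Examining the first coordinate that does not stabilize is a device from the finiteness proof of Gomory (1963); see He and Lee (2015, Theorem 4.4). The simplification is in how little of this theory is needed:

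1. A single one-sided inequality handles every source row and every lifted cut, so lifting requires no additional convergence argument.
2. Only one coordinate is examined. There is no induction over the rows and no intermediate convergence criterion.
3. The slack of the special row bounds the number of nondegenerate pivots, so no bound on the feasible region is used.

One point in the statement requires care. In Table 1 of Dey and Richard, an ordinary pivot is made whenever the pivot element equals 1, before the source row rule is consulted. We consult the rule at every iteration. The difference matters only for degenerate pivots. We do not prove the theorem for the literal ordering, because we show that it is false there.

In Section 2, we recall the lifting step and prove that it is valid. In Section 3, we describe MGA and prove that it converges; the whole termination argument is in Section 3.2. In Section 4, we present the counterexample for the literal ordering, which is independent of that argument. We conclude in Section 5.

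## 2. Lifting a cut coefficient

In this section we describe how one coefficient of a cut is improved. Let $P\subseteq\mathbb R^N_+$ be a polyhedron, and let

$$s=h_0-\sum_{j\in N}h_jt_j$$

have integer coefficients and be nonnegative on $P\cap\mathbb Z^N$. Fix $l\in N$ and define

$$\Gamma(\lambda)=\inf\{s \mid t\in P,\ t_l=\lambda\}.$$

If $\Gamma(1)$ is finite, let $\delta=\lceil\Gamma(1)\rceil$ when $\Gamma$ has a subgradient at 1 that is at least $\lceil\Gamma(1)\rceil$, and let $\delta=\lceil\Gamma(1)\rceil-1$ otherwise.

To *lift* $t_l$, we delete this variable if $\Gamma(1)=+\infty$, and we add $\delta$ to $h_l$ if $\Gamma(1)$ is finite and $\delta\ge1$. In all other cases the cut is left unchanged. This is the procedure of Corollary 8 and Proposition 10 of Dey and Richard, whose function $\Gamma^+(\lambda)$ equals $\Gamma(\lambda)+h_l\lambda$. The next proof is their convexity argument.

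**Proposition 1** *Assume that some $p^0\in P$ has $t_l=0$ and $s\le0$. If $\Gamma(1)=+\infty$, then no point of $P$ has $t_l\ge1$. If $\Gamma(1)$ is finite, then $s-\delta t_l>-1$ at every point of $P$ with $t_l\ge1$. In particular, lifting removes no integer point of $P$.*

**Proof** Let $p\in P$ have $t_l=\lambda\ge1$. The point $p^0+(p-p^0)/\lambda$ lies in $P$ and has $t_l=1$, so $\Gamma(1)\le s(p)/\lambda$. This proves the first claim. It also gives $s(p)>\delta\lambda$ when $\delta=\lceil\Gamma(1)\rceil-1$. In the other case, the subgradient inequality gives $s(p)\ge\Gamma(1)+\delta(\lambda-1)>\delta\lambda-1$. At an integer point of $P$, the value $s-\delta t_l$ is therefore an integer greater than $-1$, whether $t_l\ge 1$ or $t_l=0$. □

## 3. Glover's algorithm with lifted cuts

In Section 3.1 we state the algorithm and check that its answer is correct whenever it stops. In Section 3.2 we prove that it stops.

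### 3.1. Description of the algorithm

We maximize $x_0$ over nonnegative integers $x_1,\dots,x_m$, which include the slacks of the constraints. The tableau has one row for each variable, in a fixed order:

$$x_i+\sum_{j\in N}a_{ij}t_j=a_{i0},\qquad i=0,\dots,m. \tag{1}$$

Here the $t_j$ are the nonbasic variables. The tableau is *all-integer* if its entries are integers, and *feasible* if $a_{i0}\ge0$ for $i\ge1$. We write $a_j=(a_{0j},\dots,a_{mj})$ and use $\prec$ for the lexicographic order.

Initially each $t_j$ is one of the $x_i$ and has the row $x_i-t_j=0$. Hence the columns $a_j$, $j\in N$, are linearly independent. When the slack of a cut becomes basic, its row may be discarded or kept at the bottom of the tableau. Rows that are kept are treated like other constraint rows, but we do not include them in the vectors $a_j$.

**Definition 2** *For a constraint row with index $*$, let*

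$$\nu=\operatorname{lexmin}\{a_j/a_{*j}\mid j\in N,\ a_{*j}\ge1\}.$$

*The row is* special *if, in the initial tableau and for all $j\in N$,*

1. *$a_j\prec0$ implies $a_{*j}\ge1$, and*
2. *$a_{*j}\le-1$ implies $a_j/a_{*j}\prec\nu$.*

For instance, a valid inequality $\sum_{j\in N}t_j\le M$ with $M$ integer gives a special row. The index $*$ stays fixed, and $\nu$ is recomputed in each tableau.

**Rule 1** *Choose the entering column $k$ so that $a_{*k}\ge1$ and $a_k/a_{*k}=\nu$.*

Let $\theta=\min\{a_{i0}/a_{ik}\mid i\ge1,\ a_{ik}\ge1\}$. We call a row $i\ge1$ *critical* if $a_{ik}/a_{*k}>a_{i0}$.

**Rule 2** *If a row is being held, it is the source row $r$. Otherwise, choose $r$ by the first case that applies.*

1. *If $a_{*k}>a_{*0}$, take the special row.*
2. *If some row is critical, take the topmost one, and hold it until the first iteration at which it is no longer critical.*
3. *Take any row $r\ge1$ with $a_{rk}\ge1$ and $\lfloor a_{r0}/a_{rk}\rfloor=\lfloor\theta\rfloor$.*

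A row that is held or chosen in case 1 or 2 has $a_{rk}>a_{r0}\ge0$. Thus every source row satisfies $a_{rk}\ge1$ and $\lfloor a_{r0}/a_{rk}\rfloor=\lfloor\theta\rfloor$.

**Table 1: MGA**

| Step | Operation |
|---|---|
| 1 | Start from a feasible all-integer tableau with a special row. |
| 2 | If $a_{0j}\ge0$ for all $j\in N$, stop. |
| 3 | Choose $k$ by Rule 1 and $r$ by Rule 2. |
| 4 | Set $h_j=\lfloor a_{rj}/a_{rk}\rfloor$ for $j\in N\cup\{0\}$. |
| 5 | Lift the variables $t_l$, $l\ne k$, one at a time and in any order, over the linear relaxation $P$ of the current tableau. This step may be skipped if $a_{rk}=1$. |
| 6 | Make $s=h_0-\sum_{j\in N}h_jt_j$ nonbasic in place of $t_k$, and go to Step 2. |

If $a_{rk}=1$ and Step 5 is skipped, then $s=x_r$ and the iteration is an ordinary simplex pivot. In every iteration the $h_j$ are integers with

$$h_k=1,\qquad h_0=\lfloor\theta\rfloor\ge0,\qquad h_j\ge\lfloor a_{rj}/a_{rk}\rfloor\quad(j\in N). \tag{2}$$

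The next tableau, which we mark with primes, is given by

$$a'_k=-a_k,\qquad a'_j=a_j-h_ja_k\quad(j\in N\cup\{0\},\ j\ne k). \tag{3}$$

The same formulas apply to any rows kept at the bottom. They preserve integrality and the linear independence of the nonbasic columns. They also preserve feasibility, because $0\le h_0\le\theta$.

The cut of Step 4 is Gomory's cut. It is valid because it is obtained by dividing $\sum_j a_{rj}t_j\le a_{r0}$ by $a_{rk}$ and rounding down. It remains valid during Step 5 by Proposition 1, applied with the point $p^0$ that has $t_k=\theta$ and all other $t_j=0$. Hence every feasible integer solution always has the form (1) with $t\in\mathbb Z^N_+$. It follows that $t=0$ is optimal when the algorithm stops.

### 3.2. Proof of finite convergence

From here on, all we use about lifting is that (2) holds and that column $k$ is not deleted. We first recall the monotonicity property of Young and Glover.

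**Proposition 3** *In every tableau at which MGA does not stop, $\nu$ is defined, $\nu_0<0$, and*

$$a_j\succeq a_{*j}\,\nu\qquad\forall j\in N. \tag{4}$$

*Furthermore, $\nu$ increases strictly in the lexicographic order from one such tableau to the next.*

**Proof** In the initial tableau, a column with $a_{0j}<0$ has $a_{*j}\ge1$, so $\nu$ is defined and $\nu_0<0$. Inequality (4) follows from the choice of $\nu$ when $a_{*j}\ge1$, and from the two conditions of Definition 2 when $a_{*j}=0$ and $a_{*j}\le-1$.

Now consider a pivot. Inequality (4) is linear in $a_j$ and holds with equality for $a_k$. Hence (3) gives

$$a'_j\succeq a'_{*j}\,\nu\qquad\forall j\in N. \tag{5}$$

If MGA does not stop, some $a'_{0j}$ is negative. Then $0>a'_{0j}\ge a'_{*j}\nu_0$ forces $a'_{*j}\ge1$, so $\nu'$ is defined and $\nu'_0<0$.

Applying (5) to the new entering column $k'$ gives $\nu'\succeq\nu$. We have $k'\ne k$ because $a'_{*k}<0$. Thus $a'_{k'}$ is not parallel to $a'_k=-a_k$, and $\nu'\succ\nu$. Finally, $a'_j\succeq a'_{*j}\nu'$ follows from the choice of $\nu'$ if $a'_{*j}\ge1$, and from (5) and $\nu\prec\nu'$ if $a'_{*j}\le0$. □

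We now prove the main result.

**Proposition 4** *Started from a feasible all-integer tableau with a special row, and following Rules 1 and 2 at every iteration, MGA stops after finitely many iterations with an optimal solution. The same holds if Step 5 is replaced by any procedure that returns a valid cut with integer coefficients satisfying (2).*

**Proof** Optimality was shown in Section 3.1. Assume for a contradiction that the run is infinite.

*(a) No row is the source forever.* If $r$ is the source row, then (2) and (3) give

$$a'_{rj}<a_{rk}\qquad\forall j\in N.$$

So, as long as $r$ remains the source, its entries in the successive entering columns are strictly decreasing positive integers.

*(b) The solution $a_0$ is eventually constant.* A pivot lowers the nonnegative integer $a_{*0}$ by $h_0a_{*k}$, where $h_0\ge0$ and $a_{*k}\ge1$. Hence $h_0=0$ in all but finitely many iterations.

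*(c) Some row is the source forever.* By Proposition 3, some coordinate of $\nu$ changes infinitely often. Let $q$ be the first one. After discarding finitely many iterations, we may assume that $a_0$ and $\nu_0,\dots,\nu_{q-1}$ are constant. Then $\nu_q$ is nondecreasing.

Call an iteration a *scan* if no row is being held and $a_{*k}\le a_{*0}$. A hold can begin only at a scan. If there were finitely many scans, then either a held row or the special row would eventually be the source forever. By (a), there are infinitely many scans.

At a scan, $\nu_q=a_{qk}/a_{*k}$ has denominator at most $a_{*0}$, and a bounded interval contains only finitely many such fractions. Since $\nu_q$ is nondecreasing and not eventually constant, it tends to $+\infty$. In particular $q\ge1$, because $\nu_0<0$.

At a sufficiently late scan, row $q$ is therefore critical, and Rule 2 selects a critical row $r\le q$. Since $\nu_r$ never decreases and $a_{r0}$ is constant, row $r$ stays critical and is held forever. This contradicts (a). □

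## 4. Unit pivots that bypass the source row rule

In this section we consider the variant of MGA that performs the ratio test first. If the pivot element is 1, it makes an ordinary simplex pivot without consulting Rule 2. Otherwise it proceeds as in Table 1. We call this the *bypass variant*. It is the literal reading of Step 4 in Table 1 of Dey and Richard.

A nondegenerate unit pivot is harmless. In that case $\theta\ge1$, so no constraint row has $a_{ik}>a_{i0}$, and the pivot row is an admissible source under case 3 of Rule 2. Proposition 4 covers all such pivots. A degenerate unit pivot, however, can prevent Rule 2 from ever selecting the row $r$ of step (c).

To see that this can happen, take variables $y_1,\dots,y_6,z,u$, and define linear forms for all integers $i$ by

$$y_{i+6}=y_i-z,\qquad g_i=3y_i-y_{i+3}-2y_{i+5}-z.$$

Then $g_{i+6}=g_i$. Consider the problem

$$
\begin{aligned}
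\max\quad & z-u\\
\text{s.t.}\quad & w=1+u-(y_1+\dots+y_6)\ge0\\
& 1-z\ge0\\
& g_1,\dots,g_6\ge0\\
& y_1,\dots,y_6,z,u\in\mathbb Z_+ .
\end{aligned}\tag{6}
$$

Its feasible region is unbounded, but its objective is at most 1. We start at the origin, take $w$ as row 1, and take $1-z\ge0$ as the special row. Definition 2 holds because the column of $z$ is the only lexicographically negative one, its special entry is 1, and no special entry is negative.

**Proposition 5** *With this initialization, the bypass variant does not terminate on (6), for any lifting order and any way of breaking ties in the ratio test.*

The proof is in the appendix. The run imitates an endless chip-firing game on a directed graph with six vertices; see Björner and Lovász (1992) for such games.

## 5. Conclusion

We proved that MGA is finite when it starts from a feasible all-integer tableau with a special row and follows Rules 1 and 2 at every iteration. Lifting enters the termination argument only through the lower bounds (2). The proof therefore covers Glover's original cuts, the lifted cuts of Dey and Richard, and any other valid integer cuts that satisfy (2). Proposition 5 shows that an implementation can lose this guarantee if degenerate unit pivots take precedence over the source row rule.

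## Appendix

**Proposition 5** *With the initialization of Section 4, the bypass variant does not terminate on (6), for any lifting order and any way of breaking ties in the ratio test.*

**Proof** Let $f_i=2y_i-y_{i+5}-z$. We show that the run consists of rounds $j=1,2,\dots$ of three degenerate pivots each. Round $j$ starts with nonbasic variables $y_j,\dots,y_{j+5},u,v$, where $v=z$ if $j=1$ and $v=f_{j-1}$ otherwise.

The definitions of the forms are invariant under a shift of indices, so we rename $y_j,\dots,y_{j+5}$ as $y_1,\dots,y_6$. With $\sigma=y_1+\dots+y_6$, we then have $w=1+u-\sigma-(j-1)z$ and

$$
\begin{aligned}
g_1&=3y_1-y_4-2y_6-z, & g_4&=3y_4-y_1-2y_3+2z,\\
g_2&=3y_2-y_5-2y_1+z, & g_5&=3y_5-y_2-2y_4+2z,\\
g_3&=3y_3-y_6-2y_2+z, & g_6&=3y_6-y_3-2y_5+2z.
\end{aligned}
$$

The tableau may also contain rows for earlier variables $y_i$ and $f_i$ with $i\le0$. The identities

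$$y_i=y_{i+6}+z,\qquad 2f_i=g_i+y_{i+3}+y_{i+6} \tag{7}$$

show that these are nonnegative wherever $y_1,\dots,y_6,z,g_1,\dots,g_6$ are.

Let $z_l$ and $\sigma_l$ be the coefficients of a nonbasic variable $t_l$ in $z$ and $\sigma$. Then $a_{*l}=z_l$. If $z_l\ge1$, the vector $a_l/a_{*l}$ begins with $(-1,\ j-1+\sigma_l/z_l)$. Hence the algorithm continues as long as some $z_l\ge1$, and Rule 1 minimizes $\sigma_l/z_l$ among these columns.

The *edge point* is the point at which the entering variable is 1 and the other nonbasic variables are 0. If a variable has current value 0, its entry in the entering column is the negative of its value at the edge point. We first describe the round assuming that lifting changes nothing.

1. We have $z=v$ if $j=1$, and $z=v+y_5-2y_6$ otherwise. In both cases $v$ enters. At the edge point, $y_1=\dots=y_6=0$, $z=1$ and $g=(-1,1,1,2,2,2)$. By (7), each earlier $y_i$ is nonnegative there, and each earlier $f_i$ is an integer that is at least $-1/2$. Thus $g_1$ is the only row with ratio 0. Its entry is 1, so an ordinary pivot makes $g_1$ nonbasic.

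2. Now $z=3y_1-y_4-2y_6-g_1$, and $y_1$ enters. At the edge point, $z=3$ and $g=(0,1,3,5,6,6)$. The minimum ratio is therefore positive. It is at most $1/3$, so the pivot element is not 1. Rule 2 selects the special row, and the slack of the cut is $y_4+y_6+g_1-y_1=f_1$.

3. Now $z=2g_1+2y_4+y_6-3f_1$. The ratios $\sigma_l/z_l$ for $g_1,y_4,y_6$ are $1/2,1,2$, so $g_1$ enters. At the edge point, $y_1=1$, $z=2$ and $g=(1,0,2,3,4,4)$. The minimum ratio lies in $(0,1/2]$, so again the pivot element is not 1 and Rule 2 selects the special row. The slack of the cut is $2f_1-g_1-y_4=y_7$.

The nonbasic variables are now $y_2,\dots,y_7,u,f_1$, as required for the next round.

It remains to show that lifting changes neither cut. Let $s$ be the slack of the cut. By Proposition 1, if $P$ contains a point with $t_l\ge1$ and $s\le t_l-1$, then $t_l$ is not deleted and its coefficient is not raised. Table 2 lists such a point for every nonentering variable of each cut. Every point has $z=1$, and $u\ge1$ is taken large enough that $w\ge0$. All other rows are satisfied by the listed values and (7).

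**Table 2: Points of $P$ that prevent lifting**

| $(y_1,\dots,y_6)$ | $(g_1,\dots,g_6)$ | $f_1$ | $y_7$ | $t_l$ for $s=f_1$ | $t_l$ for $s=y_7$ |
|---|---|---|---|---|---|
| $(1,\frac23,\frac12,0,1,1)$ | $(0,0,\frac16,0,\frac{13}3,\frac52)$ | $0$ | $0$ | $y_5,\ y_6,\ u$ | $y_5,\ y_6,\ u$ |
| $(\frac12,1,1,\frac12,0,0)$ | $(0,3,2,1,0,1)$ | $0$ | $-\frac12$ | $y_2,\ y_3$ | $y_2,\ y_3$ |
| $(1,\frac23,\frac19,2,\frac89,0)$ | $(0,\frac19,0,\frac{61}9,0,\frac19)$ | $1$ | $0$ | $y_4$ | $y_4,\ f_1$ |
| $(1,\frac13,0,0,0,0)$ | $(2,0,\frac13,1,\frac53,2)$ | $1$ | $0$ | $g_1$ | not needed |

Hence every round proceeds as described, and the run is infinite. □
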